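# Nearly Tight Approximation Bounds for Scheduling Series-Parallel Jobs on Uniformly Related Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study makespan minimization on $m$ machines of different speeds when the precedence constraints form a series-parallel order, as they do in fork-join programs. The best published ratio is $O(\log m/\log\log m)$, the same as for arbitrary precedence constraints. The lower bounds on the optimum used by Chudak and Shmoys and by Chekuri and Bender lose this factor already on series-parallel instances. We give a deterministic polynomial time algorithm for series-parallel orders with ratio $O((\log\log m)^3)$. We also prove that, under the Exponential Time Hypothesis, every polynomial time algorithm for these orders has ratio at least $(\log\log m)^{2-o(1)}$. Under that hypothesis the best achievable ratio is therefore $(\log\log m)^{\Theta(1)}$. Both results hold with or without preemption. The algorithm extends to non-preemptive weighted completion time with release dates, again for series-parallel orders.

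## 1 Introduction

On identical machines, precedence constrained jobs can be scheduled within twice the optimal makespan by comparing against just two quantities, the longest chain and the average load [9]. Much less is understood when the machines differ in speed. In the problem $Q|prec|C_{\max}$ we are given $n$ jobs with sizes $p_j>0$, a partial order $\prec$ on them, and a list of $m$ speeds $s_1\ge\dots\ge s_m>0$. Job $j$ occupies machine $i$ for $p_j/s_i$ time units, and may start only after its predecessors finish. The goal is to finish all jobs as early as possible. In the preemptive version a job may be interrupted and moved, but it uses only one machine at a time.

Jaffe [14] obtained a ratio of $O(\sqrt m)$, and Chudak and Shmoys [5] reduced it to $O(\log m)$ by linear programming. Chekuri and Bender [4] reached $O(\log m)$ combinatorially, through a lower bound built from chain decompositions. They also showed that the structure of the order can help: disjoint chains admit a ratio of 6, which Woeginger [27] later lowered to 2. They asked whether the general problem has a constant ratio or a stronger hardness result. The best published ratio is now $O(\log m/\log\log m)$, due to Li [17]. Super-constant hardness has been derived from a hypothesis on $k$-partite graphs by Bazzi and Norouzi-Fard [1], and from a conjecture on jobs with preassigned machines by Davies et al. [6]. Guruswami, Ren and Tang [11] recently made progress toward the latter conjecture.

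This paper concerns *series-parallel* orders, which are built from single jobs by repeated sequential and parallel composition. They describe nested fork-join programs, whose execution at different speeds was studied by Bender and Rabin [2]. They include both the easy case of [4], disjoint chains, and layered instances on which the lower bounds of [4, 5] are off by $\Omega(\log m/\log\log m)$. We know of no earlier ratio for this class that improves on Li's. In nearby models, Kumar et al. [15] give polylogarithmic ratios for forests on unrelated machines. Perotin, Sun and Raghavan [22] schedule series-parallel moldable jobs within a ratio linear in the number of resource types.

We obtain a ratio of $O((\log\log m)^3)$ for series-parallel orders (Theorem 3), an exponential improvement. The algorithm uses a lower bound that imposes the load constraints on every part of the series-parallel decomposition. We then show that a power of $\log\log m$ is necessary. Under the Exponential Time Hypothesis (ETH), every polynomial time algorithm has ratio $\Omega((\log\log m)^2/(\log\log\log m)^4)$ on series-parallel instances (Theorem 6). In particular, under ETH the constant ratio of [4] for chains does not extend to this class. We do not determine the exact exponent, which lies between 2 and 3.

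Section 2 fixes notation, and Section 3 develops the lower bound. Section 4 presents and analyzes the algorithm. Section 5 proves the hardness result.

## 2 Preliminaries

A series-parallel order has a binary *decomposition tree*, which can be found in polynomial time [26]. Its leaves are the jobs, and we identify each node with the set of jobs below it. At a *series* node, every job of the first child precedes every job of the second. At a *parallel* node, jobs of different children are incomparable. The *span* of a set of jobs in a schedule is the half-open interval from their first start to their last completion.

Let $K=\lfloor\log_2m\rfloor+1$. For $0\le k<K$ we define a *class* $k$ with nominal speed $\bar s_k=s_{2^k}$, together with two sets of machines:
$$U_k=\{i\le m: 2^k\le i<2^{k+1}\},\qquad G_k=\{i:2^{k-1}<i\le 2^k\}.$$
The sets $U_k$ cover all machines, and $U_k$ has at most $2^k$ machines, each of speed at most $\bar s_k$. The sets $G_k$ are disjoint, and $G_k$ has at least $2^{k-1}$ machines, each of speed at least $\bar s_k$. The lower bound will use the former and the algorithm the latter.

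We need the following guarantee for speed based list scheduling.

**Theorem 1 (Chudak and Shmoys [5]).** *Suppose job $j$ is assigned to class $k(j)$, where it takes time $d_j$, and class $k$ has $m_k$ machines. Start an available job whenever a machine of its class is free. The resulting schedule has length at most*
$$\max_{\text{chains }P}\ \sum_{j\in P}d_j+\sum_k\frac1{m_k}\sum_{j:k(j)=k}d_j .$$

## 3 A recursive lower bound

We begin with a layered example of the kind used in [4, 5]. For $k=1,\dots,r$ take $(2r^2)^k$ machines of speed $r^{-2k}$ and a layer of $r(2r^2)^k$ independent jobs of size $r^{-2k-1}$. Compose the layers in series. If each layer is assigned to its own machines, every machine has load 1 and every chain takes time at most 1. However, layer $k$ has total size $2^k$, and its jobs can occupy machines of total speed at most $3\cdot2^k$. Thus the optimum is at least $r/3=\Omega(\log m/\log\log m)$.

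Global load constraints miss the fact that each layer must fit into its own part of the schedule. We therefore give every node $v$ of the decomposition tree a time allowance $T_v$, and charge its load against that allowance.

**Definition 1.** *Let $T$ be the minimum of $T_{\rm root}$ over nonnegative $x_{jk}$ and $T_v$ that satisfy*
$$\sum_k x_{jk}=1\quad\text{for every job }j,\tag{1}$$
$$\sum_k x_{jk}\,p_j/\bar s_k\le T_j\quad\text{for every job }j,\tag{2}$$
$$T_u+T_{u'}\le T_v\quad\text{for every series node $v$ with children }u,u',\tag{3}$$
$$\max\{T_u,T_{u'}\}\le T_v\quad\text{for every parallel node $v$ with children }u,u',\tag{4}$$
$$\sum_{j\in v}x_{jk}\,p_j\le 2^k\bar s_kT_v\quad\text{for every node $v$ and class }k.\tag{5}$$

This is a linear program of polynomial size.

**Theorem 2.** *Every schedule, preemptive or not, has makespan at least $T$.*

*Proof.* Let $x_{jk}$ be the fraction of job $j$ processed on $U_k$, and let $T_v$ be the length of the span of $v$. Job $j$ spends at least $x_{jk}p_j/\bar s_k$ time on $U_k$, which gives (2). The span of a child lies inside that of its parent, and the children of a series node have disjoint spans. This gives (3) and (4). The total speed of $U_k$ is at most $2^k\bar s_k$, which gives (5). ∎

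We next round the solution at all nodes simultaneously, using the filtering of Lin and Vitter [19] and the slots of Shmoys and Tardos [25].

**Lemma 1.** *Given a solution of (1)–(5), we can find in polynomial time classes $k(j)$ such that $p_j/\bar s_{k(j)}\le2T_j$ for every job $j$, and*
$$\sum_{j\in v:\,k(j)=k}p_j\le 20\cdot2^k\bar s_kT_v\qquad\text{for all $v$ and $k$.}$$

*Proof.* Set $x_{jk}$ to zero whenever $p_j/\bar s_k>2T_j$. By (2), each job keeps at least half its mass. Rescaling gives $y_{jk}\le2x_{jk}$ with $\sum_ky_{jk}=1$.

Put job $j$ in group $i$ if $2^i\le p_j<2^{i+1}$. For each group $i$ and class $k$, lay out consecutive intervals of lengths $y_{jk}$, taking the jobs of the group in the left-to-right order of the leaves. Cut the line into unit slots. The overlaps between intervals and slots form a fractional matching that covers all jobs. Choose an integral matching in its support that covers all jobs, and let $k(j)$ be the class of the slot matched to $j$. The first claim follows.

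Fix $v$, $k$ and $i$. The jobs of $v$ in group $i$ occupy a single interval, say of length $\mu_i$, which overlaps at most $\mu_i+2$ slots. Those assigned to class $k$ therefore have total size at most $2^{i+1}\mu_i+2^{i+2}$. Sum this over the groups from which some job of $v$ is assigned to class $k$. The first terms total at most $2\sum_{j\in v}y_{jk}p_j\le4\cdot2^k\bar s_kT_v$. Every such group has $2^i\le2\bar s_kT_v$, so the second terms total at most $16\bar s_kT_v$. ∎

## 4 The approximation algorithm

Apply Lemma 1 to an optimal solution, and scale time so that $T=n$. Define
$$d_j=\lceil p_j/\bar s_{k(j)}\rceil,\qquad A_k(v)=2^{-k}\sum_{j\in v:\,k(j)=k}d_j,\qquad W_v=\sum_kA_k(v),$$
and let $B_v=\lfloor20T_v\rfloor+2|v|$. The integers $B_v$ satisfy (3) and (4). Moreover $d_j\le B_j$ and $A_k(v)\le B_v$. By induction, the durations $d_j$ along any chain in $v$ add up to at most $B_v$. Write $B=B_{\rm root}=22T$.

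Theorem 1 applied directly would lose a factor of $K$. We instead choose start times that rarely crowd any class, and then remove the remaining crowding.

**Definition 2.** *A plan of length $\ell$ consists of integer start times $S_j\ge0$ such that $S_j+d_j\le\ell$, and $S_j+d_j\le S_{j'}$ whenever $j\prec j'$. We write $N_k(t)$ for the number of jobs of class $k$ with $S_j\le t<S_j+d_j$, and $X_k(t)=2^{-k}N_k(t)$. The overload of class $k$ is*
$$E_k=4\sum_{t\in\mathbb Z:\ X_k(t)>1/4}X_k(t).$$

**Lemma 2.** *A plan of length $\ell$ can be converted in polynomial time into a non-preemptive schedule of makespan at most $\ell+\sum_kE_k$.*

*Proof.* Run a clock alongside real time. When the clock reaches $S_j$, start job $j$ on a free machine of $G_{k(j)}$ and reserve that machine for $d_j$ time units. If no such machine is free, stop the clock until one is. Running jobs continue while the clock is stopped. Job $j$ is complete by the time the clock reaches $S_j+d_j$, so precedence constraints are respected. The makespan is at most $\ell$ plus the total stopping time.

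Say that a job $j$ which has held its machine for time $\tau<d_j$ is at *position* $S_j+\tau$. Its position is at least the clock reading, which in turn is at least $S_{j'}$ for every running job $j'$. Hence, if $j'$ is running at a position no smaller than that of $j$, the position of $j$ lies in $[S_{j'},S_{j'}+d_{j'})$.

While the clock is stopped for class $k$, exactly $g=|G_k|$ jobs of that class hold machines. Consider the $\lceil g/2\rceil\ge2^{k-2}$ of them with the smallest positions. Each is at a position $t$ with $N_k(t)>g/2$, and hence with $X_k(t)>1/4$. Every job passes through its planned interval once, at unit speed. The jobs of class $k$ therefore spend a total time of $2^{k-2}E_k$ at such positions. It follows that the clock is stopped for class $k$ for at most $E_k$ time units. ∎

Let $L=\lceil\log_2(K+1)\rceil$, let $\theta$ be the power of two in $[4L,8L)$, and let $D=6\theta L$. We construct a random plan by calling Delay(root, 0), shown in Figure 1. Random delays were introduced for routing and shop scheduling in [16, 24]. Here they are nested, and only the lighter child of a parallel node is delayed. After $L$ nested delays a node is light enough for list scheduling.

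> **Delay**$(v,r)$ returns a plan for $v$ and a length $\ell_v$.
>
> 1. **if** $v$ is a leaf or $r=L$, apply Theorem 1 to $v$ with $\max\{1,2^k/\theta\}$ machines in class $k$. Return this schedule and its length.
> 2. **if** $v$ is a series node with children $u,u'$ in this order, call Delay$(u,r)$ and Delay$(u',r)$. Shift the second plan by $\ell_u$. Return the union, with $\ell_v=\ell_u+\ell_{u'}$.
> 3. **if** $v$ is a parallel node, name its children so that $W_{u'}\le W_u$. Call Delay$(u,r)$ and Delay$(u',r+1)$. Shift the second plan by an independent uniform element of $\{0,\dots,DB_v-1\}$. Return the union, with $\ell_v=\max\{\ell_u,\ell_{u'}+DB_v\}$.

**Fig. 1.** Algorithm Delay

The lengths $\ell_v$ do not depend on the random choices.

**Lemma 3.** $\ell_{\rm root}\le(1+LD+\theta)B$.

*Proof.* We show that every call Delay$(v,r)$ satisfies
$$\ell_v\le(1+(L-r)D)B_v+\theta\,2^{r-L}W_v .$$
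For a leaf, $\ell_v=d_j\le B_v$. For $r=L$, Theorem 1 gives $\ell_v\le B_v+\theta W_v$. At a series node we add the bounds for the children. At a parallel node the bound for $\ell_u$ carries over. Since $W_{u'}\le W_v/2$, we also have
$$\ell_{u'}+DB_v\le(1+(L-r-1)D)B_v+\theta\,2^{r+1-L}W_v/2+DB_v,$$
as required. At the root, $W_{\rm root}\le KB\le2^LB$. ∎

Call class $k$ *wide* if $2^k\ge\theta$. For a wide class put $z_k=1+\theta2^{-k}$ and
$$\Phi_k=\sum_{t\in\mathbb Z}\bigl(z_k^{N_k(t)}-1\bigr).$$
We bound $\Phi_k$ by an induction on exponential moments, as is done in other rounding procedures on trees (see, for example, [18]). The decomposition tree may have depth $\Omega(n)$, so we cannot afford a loss at every level. We charge the whole interaction between two parallel children to the delayed one.

**Lemma 4.** *For every wide class $k$, $\mathbf E[\Phi_k]\le6\theta B$.*

*Proof.* For the plan returned by Delay$(v,r)$, let $F_v(t)=\mathbf E[z_k^{N_k(t)}]-1$ and $I_v=\sum_tF_v(t)$. We prove by induction that
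$$I_v\le2\theta(1+1/L)^{L-r}A_k(v).\tag{6}$$
Note that (6) implies $I_v\le6\theta B_v$.

In step 1 we have $\theta X_k(t)\le1$. Thus $F_v(t)\le e^{\theta X_k(t)}-1\le2\theta X_k(t)$, and $I_v\le2\theta A_k(v)$. In step 2 the two plans occupy disjoint intervals, so $I_v=I_u+I_{u'}$.

In step 3, let $\bar F(t)$ be the average of $F_{u'}(t-\sigma)$ over the $DB_v$ shifts $\sigma$. Then $\sum_t\bar F(t)=I_{u'}$, and $\bar F(t)\le I_{u'}/(DB_v)$ for every $t$. By independence, $1+F_v=(1+F_u)(1+\bar F)$. Using $I_u\le6\theta B_v$, we get
$$I_v\le I_u+I_{u'}+\frac{I_uI_{u'}}{DB_v}\le I_u+(1+1/L)I_{u'} .$$
Since $u'$ was called with parameter $r+1$, this proves (6). ∎

**Theorem 3.** *For series-parallel precedence constraints, a non-preemptive schedule of makespan $O((\log\log m)^3)\cdot T$ can be computed in deterministic polynomial time. This is an $O((\log\log m)^3)$ approximation for both the preemptive and the non-preemptive problem.*

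*Proof.* We first fix the shifts by the method of conditional expectations. With any subset of the shifts fixed, the recurrences in the proof of Lemma 4 compute the conditional expectation of $\sum_{k\text{ wide}}\Phi_k$ exactly. They involve $O(nL^3)$ time steps and rationals of polynomial length. We thus obtain a plan with $\sum_{k\text{ wide}}\Phi_k\le6\theta KB$.

Let $k$ be wide. Since $1+y\ge2^y$ on $[0,1]$, we have $z_k^{N_k(t)}\ge2^{\theta X_k(t)}$. The function $(2^{\theta X}-1)/X$ is increasing, and at $X=1/4$ it is at least $4(2^L-1)\ge4K$. Hence $E_k\le\Phi_k/K$, and the wide classes have total overload at most $6\theta B$.

There are at most $\log_2\theta$ other classes, and each has $E_k\le4A_k({\rm root})\le4B$. By Lemmas 2 and 3 the makespan is at most
$$(1+6\theta L^2+7\theta+4\log_2\theta)B=O(L^3)\,T .$$
Finally $L=O(\log\log m)$, and Theorem 2 applies. ∎

### 4.1 Release Dates and Weighted Completion Time

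Suppose job $j$ cannot start before a release date $r_j$. For the makespan it suffices to begin the above schedule at $\max_jr_j$. For the objective $\sum_jw_jC_j$, where $C_j$ is the completion time of $j$ and $w_j\ge0$, we combine our lower bound with the geometric intervals of [5, 12].

**Theorem 4.** *For series-parallel precedence constraints, the non-preemptive problem $Q|prec,r_j|\sum w_jC_j$ has a deterministic polynomial time $O((\log\log m)^3)$ approximation.*

*Proof.* Let $t_i=2^i\min_jp_j/s_1$ for $i=0,\dots,i^*$, where $i^*$ is the first index with $t_{i^*}\ge\max_jr_j+\sum_jp_j/s_m$. For each $i$ take nonnegative variables $x^i,T^i$ subject to (2)–(5) and $T^i_{\rm root}\le t_i$. Put $y^i_j=\sum_kx^i_{jk}$ and $y_j^{-1}=0$. Require that

- $y_j^i$ is nondecreasing in $i$, and $y_j^{i^*}=1$;
- $y^i_j=0$ if $r_j>t_i$;
- $y_j^i\ge y_{j'}^i$ if $j\prec j'$.

Minimize $\sum_jw_j\bar C_j$, where $\bar C_j=\sum_it_i(y^i_j-y_j^{i-1})$. The value is at most twice the optimum. To see this, apply the proof of Theorem 2, for each $i$, to the jobs that an optimal schedule finishes by $t_i$.

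Place $j$ in the set $J_i$, where $i$ is the first index with $y^i_j\ge1/2$. Then $r_j\le t_i\le2\bar C_j$, and no predecessor of $j$ is in a later set. Restrict the decomposition tree to $J_i$. The values $x^i_{jk}/y^i_j$ and $2T^i_v$ satisfy (1)–(5) there, so Theorem 3 schedules $J_i$ within $O(L^3t_i)$ time units. Run the sets in order, starting $J_i$ once its forerunners are done and time $t_i$ is reached. Job $j\in J_i$ then finishes by time $O(L^3t_i)=O(L^3\bar C_j)$. ∎

## 5 Hardness of approximation

Notation in this section is independent of Section 4. By the sparsification lemma, ETH implies that satisfiability of 3-CNF formulas with $M$ clauses cannot be decided in time $2^{o(M)}$ [13]. We use Dinur's quasi-linear PCP theorem [7], combined with the standard linear size reductions to bounded degree 3-coloring [3, 21, 23].

**Theorem 5 ([3, 7, 21, 23]).** *There are constants $c,\Delta,\zeta>0$ and a polynomial time map from 3-CNF formulas with $M$ clauses to graphs $(V,E)$ with the following properties. All degrees lie between 1 and $\Delta$, and $|V|=O(M\log^cM)$. If the formula is satisfiable, the graph is 3-colorable. Otherwise every 3-coloring has at least $\zeta|E|$ monochromatic edges.*

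By taking disjoint copies we may assume $|V|\ge M$. Throughout, $M$ is sufficiently large. Set
$$b_0=\lceil\log^{c+5}M\rceil,\qquad b=3b_0,\qquad h=\lfloor\tfrac1{30}\log_bM\rfloor,\qquad w=b^h,\qquad q=12h .$$
Thus $w\le M^{1/30}$ and $(1-6/q)^h\ge1/2$.

The idea is to run $b$ long sequences in parallel, with their starting delays encoding a coloring. A proper coloring lets the sequences use disjoint machines at all times. Without one, they collide almost constantly. We nest this construction $h$ times. Collisions then multiply as in a critical branching process, and some group of machines is needed by about $h^2$ parts of the instance at once.

Several ingredients have precedents. Widely separated speeds simulate dedicated machines in [1, 6]. Many variables are packed into a few vectors in [10], and colorings are shifted cyclically in [11]. Our arcs play a role similar to that of the partition systems in [8]. Jobs with different frequencies appear, in a different role, in the job shop hardness proof of [20].

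### 5.1 Encoding a Coloring by Offsets

Partition $V$ into independent sets $V_i$, $i\in\mathbb Z_{b_0}$, each of size $O(|V|/b_0)$. This can be done by splitting the classes of a $(\Delta+1)$-coloring. Greedily partition $E$ into $E_1,\dots,E_d$, with $d=O(|V|/b_0)$, so that each $V_i$ meets at most one edge of each $E_j$. A *link* is a triple $(u,j,j')$ with $j<j'$ such that vertex $u$ lies on an edge of $E_j$ and on an edge of $E_{j'}$. Partition the links into $O(|V|/b_0)$ groups, each with at most one link from each $V_i$.

There are $b$ *players*: a holder, a helper and a reference for each $i\in\mathbb Z_{b_0}$. An *offset* is an element of $\mathbb Z_Q$, where $Q=q^d$. Let $\omega_j=q^{-j}$.

A *test* consists of $\nu\in\{1,2,3\}$ players and a frequency $\omega$. A member with offset $a$ receives the half-open arc of $\mathbb R/\mathbb Z$ that starts at $\omega a$ and has length $(1-6/q)/\nu$. The arc of a reference is rotated by a further $1/2$. A *round* is a partition of the players into tests. We use the following list of rounds.

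- For each $j$ there are $b_0$ identical rounds. For each edge of $E_j$, oriented arbitrarily from $V_i$ to $V_{i'}$, they contain the test {holder $i$, holder $i'$, helper $i$} with frequency $\omega_j$.
- For each group of links and each $\sigma\in\mathbb Z_{b_0}$ there is one round. For each link $(u,j,j')$ of the group, with $u\in V_i$, it contains the test {holder $i$, reference $i+\sigma$} with frequency $\omega_j-\omega_{j'}$.

In each round, the remaining players form singleton tests with frequency $\omega_1$. The list has $R_0=O(|V|)$ rounds. Adding the same number to all offsets rotates the arcs of each test together.

Let $\delta=\zeta/36$. A test is *violated* if two of its arcs share an arc of length $\delta$.

**Lemma 5.** *If the formula is satisfiable, there are offsets for which the arcs within every test are disjoint. Otherwise every choice of offsets violates at least $\gamma_0R_0b$ tests, counted over all rounds, where $\gamma_0\in(0,1)$ is a constant.*

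*Proof.* Take a proper coloring with colors $0,1,2$, and give each player digits $c_1,\dots,c_d$ as follows. For holder $i$, the digit $c_j$ is the color of the vertex of $V_i$ met by $E_j$. For a helper, it is the color missing from the edge of $E_j$ that the helper tests. All other digits are zero. The offset $a=\sum_jc_jq^j/3$ satisfies $\omega_ja\in c_j/3+[0,1/q]$ modulo 1. Hence the three arcs of an edge test lie in different thirds of the circle. In a link test, the holder's arc lies in $[-1/q,1/2-2/q)$ and the reference's arc is $[1/2,1-3/q)$. These are disjoint.

For the second part, suppose that $F$ tests are violated. Then at most $F/b_0$ edges have a violated test. Every link is tested once with every reference, and some reference takes part in at most $F/b_0$ violated link tests. Let $a_*$ be its offset, and let $a_i$ be the offset of holder $i$. For $u\in V_i$ put $\psi(u,j)=\omega_j(a_i-a_*)$. Let $\psi(u)=\psi(u,j)$ for one $j$ such that $E_j$ meets $u$.

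Write $\|\cdot\|$ for the distance to the nearest integer, and note that $3/q\le\delta$. If the test of $uv\in E_j$ is not violated, then $\|\psi(u,j)-\psi(v,j)\|\ge1/3-2\delta$. If the test of a link $(u,j,j')$ with the chosen reference is not violated, then $\|\psi(u,j)-\psi(u,j')\|\le2\delta$. So all but at most $(\Delta+1)F/b_0$ edges $uv$ satisfy $\|\psi(u)-\psi(v)\|\ge1/3-6\delta$.

Cut the circle into three equal arcs at a random rotation, and color $u$ by the arc containing $\psi(u)$. An edge satisfying the last inequality is monochromatic with probability at most $18\delta=\zeta/2$. Therefore $(\Delta+1)F/b_0\ge\zeta|E|/2$, and $F=\Omega(R_0b)$. ∎

Fix the constants
$$\gamma=\gamma_0\delta/32,\qquad\varepsilon=\gamma^2/400,\qquad s=\lceil1/(\varepsilon\gamma_0^2)\rceil .$$
A *batch* is an $s$-tuple of rounds from the list. We number the $R=R_0^s$ batches from $0$. A batch is *lenient* for a choice of offsets if its rounds contain fewer than $\gamma_0sb/2$ violated tests. The next statement follows from Lemma 5 and Chebyshev's inequality.

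**Corollary 1.** *If the formula is unsatisfiable, at most $\varepsilon R$ batches are lenient for any given choice of offsets.*

A *coin* for a batch consists of one of its $s$ rounds, a player, and a point of the grid $\frac1q\mathbb Z/\mathbb Z$. The coin selects the test containing that player in that round. It *accepts* player $x$ with offset $a$ if $x$ belongs to the selected test and the arc of $x$ contains the point. Two facts will be used.

**(a)** A uniform coin accepts a given pair $(x,a)$ with probability exactly $\beta=(1-6/q)/b$. Indeed, a test with $\nu$ members is selected from its round with probability $\nu/b$, and arc lengths are multiples of $1/q$.

**(b)** Every coin accepts exactly $(1-6/q)Q$ pairs $(x,a)$. Indeed, for each of our frequencies, $\omega a$ is equidistributed over $q^{-j}\mathbb Z/\mathbb Z$ for some $j\ge1$ as $a$ ranges over $\mathbb Z_Q$.

### 5.2 The Scheduling Instance

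Let $P=hQR$. A *step* is a pair $(x,y)$, where $x$ is a player and $0\le y<P$. Its batch is $y\bmod R$ and its offset is $\lfloor y/R\rfloor\bmod Q$.

A *component* of height $i$ is a sequence of $h-i$ steps, and its *address* is the sequence of their players. Components of height 0 are called *phases*. Each phase will be a set of independent jobs. A component of positive height is the parallel composition, over all players $x$, of the series composition of its extensions by $(x,0),\dots,(x,P-1)$. The whole instance is the component of height $h$. Components with the same address are totally ordered by precedence.

A *resource* specifies one coin for every address of length less than $h$ and every batch. It accepts a step of a component if the coin indexed by the preceding players and the step's batch accepts the step's player and offset. It *reaches* the component if it accepts all its steps. By (b), a resource that reaches a component of height $i$ reaches exactly
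$$\bigl((1-6/q)P\bigr)^i\ge P^i/2\tag{7}$$
of the phases inside it. A *random* resource has independent uniform coins.

We need a short list of resources that can stand in for a random one. The *symbol* of a step consists of its batch and, for each of the $s$ rounds, the first grid point in its player's arc. There are $Rq^s$ symbols, and the player and symbol determine which coins accept the step. A *pattern* assigns a symbol to the last player of every nonempty address, marks some addresses, and fixes an integer $1\le G\le w$. Its *event* is that at least $G$ marked addresses have the symbols of all their nonempty prefixes accepted.

**Lemma 6.** *In deterministic time $2^{O(w\log M)}$ we can list $O(w^{11}\log M)$ resources so that every pattern event of probability at least $w^{-10}$ occurs for one of them.*

*Proof.* There are at most $2w$ addresses, and hence $2^{O(w\log M)}$ patterns. Each event depends on at most $2w$ coins. Its probability, with any set of coins fixed, can therefore be computed by enumeration within the stated time. By conditional expectations we can find a resource for which at least a $w^{-10}$ fraction of the remaining qualifying events occur. We repeat until none remain. ∎

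Create $K=\lceil\sqrt M\rceil$ *types* $1,\dots,K$. Of these, $w$ correspond to the addresses of length $h$. The others correspond to the resources of Lemma 6, repeated as necessary. A phase *uses* type $k$ if $k$ is its address or a resource that reaches it. There are $M^{2k}$ machines of type $k$, each of speed $M^{-k}$. For every type $k$ that it uses, a phase contains $M^{2k}$ jobs of size $M^{-k}$.

The number of machines satisfies $\log m=\Theta(\sqrt M\log M)$, so $\log\log m=\Theta(\log M)$. There are $(bP)^h$ phases, and
$$h\log(bP)=O(\log^2M+hd\log q)=O(M/\log^4M).$$
Thus the instance can be written out in time $2^{o(M)}$.

**Lemma 7.** *If the formula is satisfiable, there is a non-preemptive schedule of makespan at most $3P^h$.*

*Proof.* Let $(a_x)$ be the offsets from Lemma 5. Run each phase in one time unit, with each job on its own machine of the matching type. Recursively, give each component of positive height $P+QR$ equal slots, each holding at most one extension per player. Player $x$ waits $R\cdot((-a_x)\bmod Q)$ slots and then runs its $P$ extensions consecutively. The total length is $(P+QR)^h=(1+1/h)^hP^h\le3P^h$.

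In slot $t$, counted from zero, every active player $x$ has batch $t\bmod R$ and offset $a_x+\lfloor t/R\rfloor$. The arcs in each test are then disjoint, so a coin accepts at most one active player. Two simultaneous phases first differ at steps of distinct players in the same slot. They therefore have different addresses, and no resource reaches both. Hence they use disjoint sets of machines. ∎

### 5.3 The Unsatisfiable Case

Assume now that the formula is unsatisfiable. Fix any schedule, possibly preemptive, and write its makespan as $gP^h$. We will show that $g=\Omega((h/\log h)^2)$, so we may assume $g\le h^2$. Call a phase *short* if its span has length at most $M/2$.

**Lemma 8.** *An interval of length $\tau$ contains the spans of at most $4\tau$ short phases that use a given type. In particular, the span of every phase has length at least $1/4$.*

*Proof.* A job of size $M^{-k}$ in a short phase receives at most half of its processing from machines of types greater than $k$. So the phase places at least $M^k/2$ units of work on types $1,\dots,k$, whose total speed is at most $2M^k$. The second statement follows because every phase uses some type. ∎

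We first locate a part of the schedule that runs at an almost uniform pace. Let $\tau_i$ be the least span length among components of height $i$. Since $\tau_i\ge P\tau_{i-1}$, the ratios $\tau_i/P^i$ are nondecreasing, and they lie in $[1/4,g]$. Put
$$J=\left\lceil\frac{\ln(4h^2)}{\ln(1+\varepsilon)}\right\rceil,\qquad H=2\left\lfloor\frac h{2J}\right\rfloor=\Theta(h/\log h).$$
For some $i_0\in\{0,H,\dots,(J-1)H\}$ we have $\tau_{i_0+H}\le(1+\varepsilon)P^H\tau_{i_0}$. Let $\lambda=\tau_{i_0}\le gP^{i_0}$. Choose a component $U$ of height $i_0+H$ with least span length, and let $I$ be the first $P^H\lambda$ time units of its span.

The addresses that extend the address of $U$ by at most $H$ players form a complete $b$-ary tree of depth $H$. From now on, *node* means a node of this tree. A node at depth $\ell$ has $P^\ell$ components inside $U$. Their spans are disjoint, and each has length at least $P^{H-\ell}\lambda$. We call the first $P^{H-\ell}\lambda$ time units of such a span its *core*. At time $t$,

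- a node is *present* if $t$ lies in one of its spans, which determines its *current* component;
- a node is *punctual* if $t$ lies in one of its cores;
- a leaf is *usable* if $t$ lies in one of its spans of length at most $2\lambda$.

The cores of a node have total length $|I|$, and the span of $U$ has length at most $(1+\varepsilon)|I|$. So each node is punctual for all but an $\varepsilon$ fraction of $I$. A leaf span longer than $2\lambda$ has more time outside its core than inside it. So each leaf is usable for all but a $2\varepsilon$ fraction of $I$. The ancestors of a present node are present, and their current components are prefixes of its own.

For distinct present siblings $x,x'$, let $\rho(x,x')$ be the probability that a random resource accepts the last steps of both current components. If these steps have different batches, then $\rho(x,x')=\beta^2$. Otherwise $\rho(x,x')$ is a multiple of $1/(sbq)$. In either case a nonzero value is at least $b^{-3}$.

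**Definition 3.** *An internal node is quiet at time $t$ if it has a set $C$ of at least $(1-\gamma)b$ present children with $\sum\rho(x,x')<\gamma/8$, where the sum is over ordered pairs of distinct members of $C$.*

**Lemma 9.** *Every internal node is quiet for at most a $15\varepsilon/\gamma$ fraction of $I$.*

*Proof.* Let $\lambda'$ be the core length of the node's children. Divide $I$ into *periods* of length $R\lambda'$, which is possible because $R$ divides $P$. A child is *steady* in a period if it is punctual for at least $9/10$ of it. Discard the periods in which more than $\gamma b$ children are not steady, and the times at which more than $\gamma b$ children are not punctual. By Markov's inequality this discards at most an $11\varepsilon/\gamma$ fraction of $I$.

Let $t$ be a remaining quiet time, with witness $C$. More than $(1-2\gamma)b$ members of $C$ must have the same batch. Otherwise each member would differ in batch from at least $\gamma b$ others, and the sum in Definition 3 would be at least $(b/2)(\gamma b)\beta^2\ge\gamma/8$. So there is a set $C_t\subseteq C$ of at least $(1-4\gamma)b$ steady, punctual children with a common batch $r(t)$.

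Fix a period that contains a remaining quiet time $t_1$. Let $\mathbf a$ be a choice of offsets that agrees on $C_{t_1}$ with the current offsets at $t_1$. We claim that $r(t)$ is lenient for $\mathbf a$ at every remaining quiet time $t$ of this period.

Number the components of each child $x$ consecutively from zero, and let $n_x(t)$ be the number of the current one. Its batch is $n_x(t)\bmod R$ and its offset is $\lfloor n_x(t)/R\rfloor\bmod Q$. Let $x\in C_t\cap C_{t_1}$. The time for which $x$ is punctual between $t_1$ and $t$ is within $\lambda'$ of $|n_x(t)-n_x(t_1)|\lambda'$. By steadiness, it also lies between $|t-t_1|-R\lambda'/10$ and $|t-t_1|$. Hence the increments $n_x(t)-n_x(t_1)$ of any two such children differ by at most $R/10+2<R$. They are all congruent to $r(t)-r(t_1)$ modulo $R$, so they are equal. It follows that on $C_t\cap C_{t_1}$ the offsets at time $t$ equal $\mathbf a$ plus a common number.

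At most $8\gamma b$ players lie outside $C_t\cap C_{t_1}$. If $r(t)$ were not lenient, it would therefore contain at least $(\gamma_0/2-8\gamma)sb\ge\gamma_0sb/4$ tests that lie within this set and are violated at time $t$. A uniform coin selects each of them with probability at least $1/(sb)$. Its point then falls in two of the arcs with probability at least $\delta-1/q\ge\delta/2$. The sum in Definition 3 would be at least $\gamma_0\delta/8>\gamma/8$. This contradiction proves the claim.

A period meets at most $R+1$ consecutive cores of a child, so each batch occurs among them at most twice. By Corollary 1, the child is punctual with a batch lenient for $\mathbf a$ for at most $2\varepsilon R\lambda'$ time. At each remaining quiet time, at least $b/2$ children are in this state. These times therefore fill at most a $4\varepsilon$ fraction of the period. Adding the discarded times proves the lemma. ∎

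Call an internal node *weak* at time $t$ if it is quiet, or if more than a $\gamma/2$ fraction of the leaves below it are not usable. Call it *strong* otherwise. By Lemma 9 and Markov's inequality, each internal node is weak for at most a $19\varepsilon/\gamma\le\gamma/20$ fraction of $I$. We can therefore fix a time $t\in I$ at which a uniformly random root-to-leaf path has at most $\gamma H/20$ weak nodes in expectation. Everything below refers to this time.

Call a node *rich* if a uniformly random path from it down to a leaf has at least $H/4$ strong nodes in expectation. A rich node has a usable leaf below it, so it is present. For a node $\alpha$ and a random resource, let $Y_\alpha$ count the usable leaves below $\alpha$ whose current components have all their steps below $\alpha$ accepted. Let $\kappa=\gamma/2048$.

**Lemma 10.** *If $\alpha$ is rich, then $\Pr[Y_\alpha\ge\kappa H]\ge b^{-7}$.*

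*Proof.* Suppose a fraction $f$ of the leaves below a node $x$ are usable. By (a) and $(\beta b)^h\ge1/2$, we have $f/2\le\mathbf E Y_x\le1$.

Let $\alpha'$ be a strong node at distance $j\ge0$ below $\alpha$. At least $(1-\gamma)b$ of its children have $f\ge1/2$. These children are present, and $\alpha'$ is not quiet. Hence the pairs of leaves with lowest common ancestor $\alpha'$ contribute
$$\beta^j\sum_{x\ne x'}\rho(x,x')\,\mathbf EY_x\,\mathbf EY_{x'}\ \ge\ \frac{b^{-j}}2\cdot\frac\gamma8\cdot\frac1{16}$$
to $\mathbf EY_\alpha^2$, where the sum is over present children of $\alpha'$. A random path from $\alpha$ visits $\alpha'$ with probability $b^{-j}$. Summing over $\alpha'$ gives $\mathbf EY_\alpha^2\ge\gamma H/1024=2\kappa H$.

Now condition on $j$ given leaves being counted in $Y_\alpha$. Every other leaf lies in one of at most $jHb$ subtrees hanging off the paths to these leaves. The coins inside those subtrees are unaffected by the conditioning. So the conditional mean of $Y_\alpha$ is at most $j+jHb\le2jHb$. This gives $\mathbf EY_\alpha^{j+1}\le2jHb\,\mathbf EY_\alpha^j$, and therefore $\mathbf EY_\alpha^4\le48(Hb)^3\le b^7$.

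Outcomes with $Y_\alpha<\kappa H$ contribute at most $\kappa H\,\mathbf EY_\alpha\le\kappa H$ to $\mathbf EY_\alpha^2$. The others thus contribute at least $\kappa H\ge1$. By the Cauchy–Schwarz inequality, $1\le\mathbf EY_\alpha^4\cdot\Pr[Y_\alpha\ge\kappa H]$. ∎

**Lemma 11.** *With probability at least $w^{-10}$, a random resource reaches the current components of at least $\gamma\kappa H^2/8$ usable leaves.*

*Proof.* If a node of depth at most $H/2$ is not rich, a random path down from it has more than $H/4$ weak nodes in expectation. By the choice of $t$, at most a $\gamma/5$ fraction of the nodes at any such depth are not rich. Hence, at each depth less than $H/2$, at least $3/5$ of the nodes have at least $(1-\gamma/2)b$ rich children. A random root-to-leaf path therefore contains, in expectation, at least $3H/10-\gamma H/20\ge H/4$ strong nodes with that many rich children.

Call a node *paired* if it is rich and has $\rho>0$ with some rich sibling. The sum of $\rho$ over the rich unpaired children of a node is zero, so a strong node has fewer than $(1-\gamma)b$ such children. Each of the strong nodes counted above thus has more than $\gamma b/2$ paired children. It follows that some path contains at least $\gamma H/8$ paired nodes. End this path at its last paired node, so that all its nodes are present. For each paired node on it choose a *partner*, that is, a rich sibling with $\rho>0$.

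Consider the current component of the last node. Require each of its steps, including those of $U$, to be accepted, together with the partner's step where there is a partner. Each such requirement has probability at least $b^{-3}$. Require also that $Y_x\ge\kappa H$ for each partner $x$, which has probability at least $b^{-7}$ by Lemma 10. These requirements involve coins at disjoint sets of addresses, and there are at most $h$ of each kind. They all hold with probability at least $b^{-10h}=w^{-10}$. The subtrees of the partners are disjoint, which gives the stated count. ∎

**Lemma 12.** *If the formula is unsatisfiable, every preemptive schedule has makespan $\Omega((h/\log h)^2)\cdot P^h$.*

*Proof.* The event in Lemma 11 is a pattern event: take the symbols of the current components and their prefixes, and mark the usable leaves. By Lemma 6, the resource of some type $k$ reaches at least $\gamma\kappa H^2/8$ components of height $i_0$ whose spans contain $t$ and have length at most $2\lambda$.

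By (7), each of these components has at least $P^{i_0}/2$ phases that use type $k$. Phases with the same address have disjoint spans. So the number of phases of such a component that are not short is at most $4w\lambda/M\le4wh^2P^{i_0}/M\le P^{i_0}/4$. Applying Lemma 8 to $[t-2\lambda,t+2\lambda]$ gives
$$\frac{\gamma\kappa H^2}8\cdot\frac{P^{i_0}}4\le16\lambda\le16gP^{i_0}.$$
Hence $g=\Omega(H^2)$. ∎

**Theorem 6.** *Assume ETH. There is a constant $c_0>0$ such that no polynomial time algorithm approximates the makespan within*
$$c_0\,\frac{(\log\log m)^2}{(\log\log\log m)^4}$$
*on all series-parallel instances with sufficiently large $m$. This holds with or without preemption.*

*Proof.* We have $h/\log h=\Theta(\log M/(\log\log M)^2)$ and $\log M=\Theta(\log\log m)$. By Lemmas 7 and 12, for small enough $c_0$ such an algorithm distinguishes satisfiable formulas from unsatisfiable ones. The instance is built in time $2^{o(M)}$, so the whole procedure takes time $2^{o(M)}$, contradicting ETH. ∎

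## 6 Conclusions

Under ETH, the best polynomial time ratio for series-parallel jobs on uniformly related machines lies between $(\log\log m)^{2-o(1)}$ and $O((\log\log m)^3)$. Closing the gap between the exponents is the most immediate question. Our algorithm solves a linear program, and it would be useful to approximate the bound of Definition 1 by chain decompositions, in the spirit of [4]. The hardness proof uses instances of size $2^{o(M)}$, and we do not know whether the same bound follows from $\mathrm P\ne\mathrm{NP}$. We also do not know whether a ratio polynomial in $\log\log m$ is possible for precedence graphs of bounded treewidth.

## References

1. A. Bazzi and A. Norouzi-Fard. Towards tight lower bounds for scheduling problems. *ESA*, 2015.
2. M. Bender and M. Rabin. Online scheduling of parallel programs on heterogeneous systems with applications to Cilk. *Theory Comput. Syst.* 35:289–304, 2002.
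3. A. Bogdanov, K. Obata, and L. Trevisan. A lower bound for testing 3-colorability in bounded-degree graphs. *FOCS*, 2002.
4. C. Chekuri and M. Bender. An efficient approximation algorithm for minimizing makespan on uniformly related machines. *IPCO*, 1998; *J. Algorithms* 41:212–224, 2001.
5. F. Chudak and D. Shmoys. Approximation algorithms for precedence-constrained scheduling problems on parallel machines that run at different speeds. *J. Algorithms* 30:323–343, 1999.
6. S. Davies, J. Kulkarni, T. Rothvoss, S. Sandeep, J. Tarnawski, and Y. Zhang. On the hardness of scheduling with non-uniform communication delays. *SODA*, 2022.
7. I. Dinur. The PCP theorem by gap amplification. *J. ACM* 54(3), 2007.
8. U. Feige. A threshold of ln n for approximating set cover. *J. ACM* 45(4), 1998.
9. R. Graham. Bounds for certain multiprocessing anomalies. *Bell System Tech. J.* 45:1563–1581, 1966.
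10. V. Guruswami, B. Lin, X. Ren, Y. Sun, and K. Wu. Parameterized inapproximability hypothesis under exponential time hypothesis. *STOC*, 2024.
11. V. Guruswami, X. Ren, and S. Tang. Inapproximability of unique-machine precedence scheduling for unit-length jobs. arXiv:2607.26590, 2026.
12. L. Hall, A. Schulz, D. Shmoys, and J. Wein. Scheduling to minimize average completion time: off-line and on-line approximation algorithms. *Math. Oper. Res.* 22, 1997.
13. R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63, 2001.
14. J. Jaffe. Efficient scheduling of tasks without full use of processor resources. *Theoret. Comput. Sci.*, 1980.
15. V. S. A. Kumar, M. Marathe, S. Parthasarathy, and A. Srinivasan. Scheduling on unrelated machines under tree-like precedence constraints. *Algorithmica* 55, 2009.
16. F. T. Leighton, B. Maggs, and S. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica* 14, 1994.
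17. S. Li. Scheduling to minimize total weighted completion time via time-indexed linear programming relaxations. *FOCS*, 2017.
18. S. Li, C. Xu, and R. Zhang. Polylogarithmic approximations for robust s-t path. *ICALP*, 2024.
19. J.-H. Lin and J. Vitter. ε-approximations with minimum packing constraint violation. *STOC*, 1992.
20. M. Mastrolilli and O. Svensson. Hardness of approximating flow and job shop scheduling problems. *J. ACM* 58(5), 2011.
21. C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.* 43, 1991.
22. L. Perotin, H. Sun, and P. Raghavan. Multi-resource list scheduling of moldable parallel jobs under precedence constraints. arXiv:2106.07059, 2021.
23. E. Petrank. The hardness of approximation: gap location. *Comput. Complexity* 4, 1994.
24. D. Shmoys, C. Stein, and J. Wein. Improved approximation algorithms for shop scheduling problems. *SIAM J. Comput.* 23, 1994.
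25. D. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Math. Programming* 62, 1993.
26. J. Valdes, R. Tarjan, and E. Lawler. The recognition of series parallel digraphs. *SIAM J. Comput.* 11, 1982.
27. G. Woeginger. A comment on scheduling on uniform machines under chain-type precedence constraints. *Oper. Res. Lett.* 26, 2000.
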